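# One pair of dual ellipsoidal norms per halving of the duality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point methods halve the duality gap of a conic program in $n$ variables in $O(\sqrt n)$ steps. Each step uses a new pair of dual ellipsoidal norms, and hence a new matrix factorization. We show that, for every regular cone, one factorization per halving is enough. Given a strictly feasible pair, and after an initial centering stage, a deterministic method halves the gap by solving $\sqrt n\,(\ln n)^{O(1)}$ linear systems with the same matrix. For linear programming, $O(\sqrt{n\ln n})$ systems suffice. The norms are chosen by a Gaussian-average version of Todd's product of inscribed radii.

We count only factorizations and exact solves. The remaining work does not access the constraint matrix, and we do not bound it. The dimension cannot be replaced by the barrier parameter $\theta$: on certain products of second-order cones, a deterministic method with $f$ factorizations needs $\Omega(\theta/f)$ solves to bring the gap below half its initial value.

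## 1 Introduction

Throughout, $E$ is a real vector space of dimension $n$ with dual $E^*$, and $K\subseteq E$ is a regular cone (closed, convex, pointed and solid) with dual cone $K^*$. Given $x_0\in\operatorname{int}K$, $s_0\in\operatorname{int}K^*$ and a subspace $L\subseteq E$ with annihilator $L^\perp$, consider the dual pair of problems

$$\min\{\langle s_0,x\rangle: x\in(x_0+L)\cap K\},\qquad \min\{\langle s,x_0\rangle: s\in(s_0+L^\perp)\cap K^*\}.\tag{1.1}$$

The *gap* of a feasible pair $(x,s)$ is $\langle s,x\rangle$, and it bounds the error in both objectives. The pair is *strictly feasible* if both points are interior to their cones. Any two feasible pairs satisfy

$$\langle s',x'\rangle=\langle s,x'\rangle+\langle s',x\rangle-\langle s,x\rangle.\tag{1.2}$$

A *scaling* is a self-adjoint positive definite operator $H:E\to E^*$. It defines the dual norms $\|v\|_H=\langle Hv,v\rangle^{1/2}$ and $\|u\|_H^*=\langle u,H^{-1}u\rangle^{1/2}$. Primal-dual methods obtain their directions from systems

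$$Hd_x+d_s=r,\qquad d_x\in L,\quad d_s\in L^\perp.\tag{1.3}$$

If $L$ is the kernel of a surjective operator $A$, then $d_s=A^*(AH^{-1}A^*)^{-1}AH^{-1}r$. The expensive part is forming and factoring $AH^{-1}A^*$. Further right-hand sides cost much less.

Todd [19] used this observation to motivate a geometric problem. One factorization serves both the primal and the dual ellipsoidal subproblem if the two ellipsoids come from dual norms. He therefore asked which $H$ maximizes $\alpha_x(H)\alpha_s(H)$, the product of the radii of the largest balls about $x$ and $s$ inscribed in $K$ and $K^*$. He proved that on symmetric cones the answer is the Nesterov–Todd scaling [16].

We ask how much progress a single well-chosen $H$ can support if it is used for many right-hand sides. A *solve* returns the exact solution of (1.3) for a chosen $H$ and $r$. The number of *factorizations* is the number of different scalings used. A *method* is a deterministic procedure that knows $K$, $x_0$ and $s_0$, and learns about $L$ only through solves. Its other computations are not counted.

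With a barrier of parameter $\theta$, path following halves the gap using $O(\sqrt\theta)$ solves and as many factorizations. Every cone has a barrier with $\theta=O(n)$ [15]. At the other extreme, $n$ solves with one factorization reveal $L$ completely. We show that the first number of solves and the second number of factorizations can nearly be achieved together, and we identify a limit to this.

* For every regular cone, after an initial centering stage, each halving of the gap needs one factorization and $\sqrt n\,(\ln n)^{O(1)}$ solves (Theorem 3.1 and Corollary 3.1). For linear programming, and for products of cones of bounded dimension, $O(\sqrt{n\ln n})$ solves suffice.
* For a symmetric cone of rank $\theta$ and a central starting pair, each halving can be done with $O(f)$ Nesterov–Todd scalings and $O(\theta/f+f\ln(\theta+1))$ solves, for any $f\ge1$ (Theorem 3.2).
* For certain products of second-order cones, with $\theta$ of order $\sqrt n$, every method with $f$ factorizations needs $\Omega(\theta/f)$ solves to get below half the initial gap (Theorem 3.3). So the first result is optimal up to logarithmic factors, and it is false with $\theta$ in place of $n$.

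The reciprocal of Todd's radius $\alpha_x(H)$ is the maximum of a certain gauge over the unit ball of $H$. Our criterion replaces this maximum by a Gaussian average. The bound for general cones then follows from mean-width estimates of E. Milman [13] and of Bizeul and Klartag [1]. Our other results do not use those estimates.

Reusing a factorization is an old idea. Multiple centrality correctors [7] do so in practice. Karmarkar [9], Vaidya [20], and Cohen, Lee and Song [4] follow a changing scaling by low-rank updates. Bubeck, Cohen, Lee and Li [2] solve $\ell_p$ regression, for fixed $1<p<\infty$, with polylogarithmically many inversions and about $n^{|1/2-1/p|}$ matrix-vector products. They point out that no analogue was known for linear programming. We obtain the analogous counts, though not a running time.

Recently Jiang, Kyng and Zöcklein [8] solved linear programs in matrix multiplication time, with one inversion per constant reduction of the gap. For arithmetic on dense linear programs, that result is much stronger than anything here. It works with the explicit projection matrix, which takes up to $n$ solves to write down, and it is specific to the orthant.

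Section 2 introduces the averaged criterion and collects the geometric facts we need. Section 3 proves the upper and lower bounds. Section 4 discusses their scope.

## 2 Preliminaries

For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, define

$$|z|_x:=\max\{|\langle u,z\rangle|:u\in K^*,\ \langle u,x\rangle\le1\},\qquad |y|_s:=\max\{|\langle y,v\rangle|:v\in K,\ \langle s,v\rangle\le1\}.$$

For real $z$, we have $|z|_x\le 1$ exactly when $x\pm z\in K$. Hence $1/\alpha_x(H)=\max\{|z|_x:\|z\|_H\le1\}$. We also use these formulas for complex $z$ and $y$, extending the pairing linearly.

Let $z$ have independent real and imaginary parts, each a centered Gaussian vector in $E$ with covariance $H^{-1}$. Put

$$\ell_x(H):=(\mathbb E|z|_x^2)^{1/2},\qquad \ell_s(H):=(\mathbb E|Hz|_s^2)^{1/2},\qquad \Lambda(x,s):=\inf_H\ell_x(H)\ell_s(H).$$

Multiplying $H$ by a positive number leaves the product unchanged, so the two factors can be made equal. Minimizing such a product for a norm and its dual gives the $\ell$-position of Banach space theory [6, 18]. We use complex Gaussians so that complex interpolation applies.

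Finally, set

$$\Gamma(x,s):=\langle s,x\rangle\Lambda(x,s),\qquad \omega(K):=\sup_{x\in\operatorname{int}K}\ \inf_{s\in\operatorname{int}K^*}\Gamma(x,s).$$

The number $\Gamma(x,s)$ measures how badly centered the pair is. For every $H$, it is at most $2n\langle s,x\rangle/(\alpha_x(H)\alpha_s(H))$.

**Lemma 2.1**

(a) *$\Lambda$ is homogeneous of degree $-1$ in each argument, and it does not increase when an element of $K\times K^*$ is added to $(x,s)$.*

(b) *$\langle u,v\rangle\le\Lambda(x,s)\langle u,x\rangle\langle s,v\rangle$ for all $u\in K^*$ and $v\in K$.*

(c) *$\Gamma(x,s)\ge n$.*

(d) *$\ln\Lambda$ is convex and $\Lambda^{-1/2}$ is concave, jointly in $(x,s)$.*

**Proof:** Part (a) follows from the definitions. Write $z_1$ for the real part of $z$. Then $\|u\|_H^*=(\mathbb E\langle u,z_1\rangle^2)^{1/2}\le\langle u,x\rangle\ell_x(H)$, and likewise $\|v\|_H\le\langle s,v\rangle\ell_s(H)$. This gives (b).

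If $x\pm p\in K$ and $s\pm q\in K^*$, then $\langle s+q,x-p\rangle+\langle s-q,x+p\rangle\ge0$, so $\langle q,p\rangle\le\langle s,x\rangle$. Hence $\langle Hz_1,z_1\rangle\le\langle s,x\rangle|z_1|_x|Hz_1|_s$. Taking expectations and using Cauchy–Schwarz gives (c).

For (d), take two triples $(x^j,s^j,H^j)$, $j=0,1$. Choose dual bases in which $H^0=I$ and $H^1=D^2$, with $D$ positive diagonal. Let $\gamma$ have independent standard Gaussian real and imaginary parts, and let $U$ be a compact base of $K^*$. The formula

$$\Phi(\zeta)(\gamma,u):=\frac{\langle u,D^{-\zeta}\gamma\rangle}{\langle u,x^0\rangle^{1-\zeta}\langle u,x^1\rangle^{\zeta}}$$

defines an entire function of $\zeta$ with values in the Banach space with norm $(\mathbb E\max_{u\in U}|\cdot|^2)^{1/2}$. It is bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

For real $t$, the vector $D^{-it}\gamma$ has the same law as $\gamma$. So the norm of $\Phi$ on the line $\operatorname{Re}\zeta=j$ is $\ell_{x^j}(H^j)$. Let $0<\lambda<1$ and $x=(1-\lambda)x^0+\lambda x^1$. The arithmetic-geometric mean inequality and the three-lines theorem give

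$$\ell_x(D^{2\lambda})\le\|\Phi(\lambda)\|\le\ell_{x^0}(H^0)^{1-\lambda}\ell_{x^1}(H^1)^\lambda.$$

The same argument with $D^{\zeta}$ gives the corresponding dual inequality, for the same scaling $D^{2\lambda}$. Multiplying the two shows that $\ln\Lambda$ is convex. Thus $\Lambda^{-1/2}$ is positive, has convex superlevel sets, and is homogeneous of degree one in the pair. It is therefore concave. $\square$

For a nonempty compact convex set $C\subseteq\mathbb R^N$, define

$$w(C):=\mathbb E\max_{c\in C}\langle\gamma,c\rangle,\qquad W(C):=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(y,C)^2/2}\,dy,$$

where $\gamma$ is now a real standard Gaussian vector. These are the Gaussian width and a normalization of the Wills functional. We use three known results.

* **(F1)** $1\le W(C)\le e^{w(C)}$ (McMullen [12]; see also Vitale [21]).
* **(F2)** A closed halfspace containing the centroid of a log-concave probability density has probability at least $1/e$ (the log-concave form of Grünbaum's theorem; see [11]).
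* **(F3)** There are absolute constants $c_0$ and $a$ with the following property. If the uniform distribution on a convex body $C\subseteq\mathbb R^N$ has mean zero and covariance proportional to $I$, then $w(C)w(C^\circ)\le c_0N\ln^a(N+1)$, where $C^\circ$ is the polar body. No symmetry is assumed. This combines the bound on $w(C)$ from [13] with the bound on $w(C^\circ)$ from [1].

**Proposition 2.1**

(a) *Let $K$ be a product of $m$ regular cones of dimension at most $d$, with logarithmically homogeneous self-concordant barriers whose parameters sum to $\theta$. Then $\omega(K)\le4\theta(d+\ln m)$.*

(b) *Every regular cone satisfies $\omega(K)=O(n\ln^a(n+1))$.*

**Proof:** (a) Let $F$ be the sum of the barriers. Given $x$, take $s=-F'(x)$ and $H=F''(x)$, so that $\langle s,x\rangle=\theta$. The unit Dikin ellipsoids of each barrier and of its conjugate lie in the respective cones [15]. So in block $i$ we have $\|u_i\|^*_{H_i}\le\langle u_i,x_i\rangle$ on $K_i^*$ and $\|v_i\|_{H_i}\le\langle s_i,v_i\rangle$ on $K_i$.

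It follows that $|z|_x^2$ and $|Hz|_s^2$ are both at most $Y$, a maximum of $m$ chi-squared variables with at most $2d$ degrees of freedom each. Since $e^{\mathbb EY/4}\le\mathbb Ee^{Y/4}\le m2^d$, we get $\mathbb EY\le4(d+\ln m)$.

(b) Assume $n\ge2$ and fix $x$. The convex function $s\mapsto\ln\int_Ke^{-\langle s,v\rangle}dv+n\langle s,x\rangle$ tends to infinity at the boundary of $K^*$ and at infinity. At its minimizer $s$, the density on $K$ proportional to $e^{-\langle s,v\rangle}$ has mean $nx$. That mean is $n$ times the centroid of the base $\{v\in K:\langle s,v\rangle=1\}$. So this base is $x+C$, where $C\subseteq s^\perp$ has centroid zero.

By (F3), there is a Euclidean norm on $s^\perp$ for which $w(C)=w(C^\circ)=:w$ and $w^2\le c_0n\ln^a(n+1)$. Define $H$ by $\|tx+y\|_H^2=t^2+\|y\|^2$ for $y\in s^\perp$.

In these coordinates the bases of $K$ and $K^*$ are $\{1\}\times C$ and $\{1\}\times(-C^\circ)$. Hence $\mathbb E|z_1|_x$ and $\mathbb E|Hz_1|_s$ are at most $1+2w$. The $L^1$ and $L^2$ averages of a norm of a Gaussian vector agree up to an absolute factor [18]. Therefore $\Gamma(x,s)=O((1+w)^2)$. $\square$

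The last tool bounds the length of a sequence of deep cuts. Related potentials, built from intrinsic volumes or mean width, have been used for contextual search [10, 17] and for chasing nested convex bodies [3]. For $\delta>0$, let $z_\delta(C)$ be the centroid of the density proportional to $\exp(-2\operatorname{dist}(y,C)^2/\delta^2)$.

**Lemma 2.2** *Let $C_0\supseteq\dots\supseteq C_k$ be nonempty compact convex sets with $\operatorname{dist}(z_\delta(C_t),C_{t+1})\ge\delta$ for all $t<k$. Then $k\le7w(C_0)/\delta$.*

**Proof:** Rescale so that $\delta=2$, and let $\bar z=z_2(C_t)$. There is a unit vector $p$ with $\langle p,c-\bar z\rangle\ge2$ on $C_{t+1}$. Split the integral defining $W(C_{t+1})$ according to the sign of $\langle p,y-\bar z\rangle$.

Where this is nonnegative, the contribution is at most $(1-1/e)W(C_t)$, by inclusion and (F2). Where it is negative, $\|y-c\|^2\ge\|y+2p-c\|^2+4$ for all $c\in C_{t+1}$, so the contribution is at most $e^{-2}W(C_{t+1})$.

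Hence $W(C_{t+1})\le W(C_t)/(1+1/e)$. Now (F1) gives $k\le w(C_0)/\ln(1+1/e)\le 7w(C_0)/2$. $\square$

## 3 Results

Fix a strictly feasible pair $(x,s)$ with gap $g$. The answers to the solves made so far span subspaces $L'\subseteq L$ and $M'\subseteq L^\perp$. We look for a better pair in $(x+L')\times(s+M')$, and keep track of the certificates that none exists.

Let $\varphi:E\times E^*\to[-\infty,\infty)$ be concave, finite near $(x,s)$, nondecreasing with respect to $K\times K^*$, and equal to $-\infty$ outside $\operatorname{int}K\times\operatorname{int}K^*$. It will reward good centering. For a real number $c$, define

$$h(v,u):=\inf_{x',s'}\{\langle u,x'\rangle+\langle s',v\rangle-\varphi(x',s')\},$$

$$C:=\{(v,u):\langle u,x\rangle+\langle s,v\rangle-h(v,u)\le g-c\},\tag{3.1}$$

$$C(L',M'):=\{(v,u)\in C:\ x-v\perp M',\ s-u\perp L'\}.$$

These sets are closed and convex. They lie in $K\times K^*$, because monotonicity of $\varphi$ makes $h=-\infty$ elsewhere. Expanding the product shows that

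$$\langle s-u,x-v\rangle\ge c-h(v,u)+\langle u,v\rangle\quad\text{on }C.\tag{3.2}$$

**Lemma 3.1** *If $C(L',M')$ is empty, then some $(x',s')\in(x+L')\times(s+M')$ satisfies $\langle s',x'\rangle-\varphi(x',s')<c$.*

**Proof:** Suppose not. By (1.2), the convex function $\langle s,x'\rangle+\langle s',x\rangle-g-\varphi(x',s')$ is at least $c$ on this affine set, which meets the interior of its domain. So there are Lagrange multipliers $s-u\perp L'$ and $x-v\perp M'$ such that

$$\langle s,x'\rangle+\langle s',x\rangle-g-\varphi(x',s')-\langle s-u,x'-x\rangle-\langle s'-s,x-v\rangle\ge c$$

for all $(x',s')$. The infimum of the left side is $h(v,u)+g-\langle u,x\rangle-\langle s,v\rangle$. Thus $(v,u)\in C(L',M')$, a contradiction. $\square$

Such a pair is strictly feasible, and selecting one needs no further solves.

A *round at* $(\bar v,\bar u)\in E\times E^*$ consists of two solves with the scaling $H$, with right-hand sides $H(x-\bar v)$ and $s-\bar u$. The answers are added to $L'$ and $M'$.

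**Lemma 3.2** *After a round at $(\bar v,\bar u)$, every $(v,u)\in C(L',M')$ satisfies*

$$\|v-\bar v\|_H^2+(\|u-\bar u\|_H^*)^2\ge2\langle s-u,x-v\rangle.$$

**Proof:** Identify $E$ with $E^*$ through $H$. Let $P$ be the orthogonal projection onto $L$, and let $Q=I-P$. Write $p=x-v$, $q=s-u$, $\bar p=x-\bar v$ and $\bar q=s-\bar u$.

The round ensures that $p\perp Q\bar p,\ Q\bar q$ and $q\perp P\bar p,\ P\bar q$. In particular, $\|Qp\|\le\|Q(p-\bar p)\|$ and $\|Pq\|\le\|P(q-\bar q)\|$. By Cauchy–Schwarz,

$$\langle q,p\rangle=\langle Pq,P(p-\bar p)\rangle+\langle Q(q-\bar q),Qp\rangle\le\|p-\bar p\|\,\|q-\bar q\|.\qquad\square$$

If the right side of (3.2) is bounded below by a positive number, each round therefore removes all certificates from a ball about any point we choose. Lemma 2.2 tells us which points to choose.

**Proposition 3.1** *Let $\omega\ge\omega(K)$, let $G>0$, and let $H$ be any scaling. From a strictly feasible pair $(x,s)$ with gap $g$, at most*

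$$2+14(2g+G)\sqrt{\ell_x(H)\ell_s(H)/G}$$

*solves, all with one positive multiple of $H$, yield a strictly feasible pair with*

$$\langle s',x'\rangle\le3G/2,\qquad\Lambda(x',s')\le32\omega/G.\tag{3.3}$$

**Proof:** Normalize $H$ so that $\ell_x(H)=\ell_s(H)=:\ell$. Take $c=-G/2$ and, on the interior of $K\times K^*$,

$$\varphi:=2G\min\{1,\ (2\omega/(G\Lambda))^{1/2}\}.$$

This function is admissible by Lemma 2.1. If $\langle s',x'\rangle-\varphi(x',s')<-G/2$, then $\langle s',x'\rangle<3G/2$ and $\varphi(x',s')>G/2$, which gives (3.3). By Lemma 3.1, it suffices to make $C(L',M')$ empty.

Letting $(x',s')$ tend to zero through the interior shows that $h\le0$. Hence $\langle u,x\rangle+\langle s,v\rangle\le g+G/2$ on $C$. So $C$ is compact. If it is nonempty, then in the Euclidean structure that $H$ gives to $E\times E^*$,

$$w(C)\le(g+G/2)(\ell_x(H)+\ell_s(H))=(2g+G)\ell.$$

Next, take $(v,u)\in C$ and $x'=v+\tau x$ with $\tau>0$. By the definition of $\omega(K)$, there is an $s'$ with $\langle s',x'\rangle=G$ and $\Lambda(x',s')\le2\omega/G$. Then $\varphi(x',s')=2G$ and $\langle s',v\rangle\le G$. Letting $\tau\to0$ gives $h(v,u)\le\langle u,v\rangle-G$. By (3.2),

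$$\langle s-u,x-v\rangle\ge G/2\quad\text{on }C.$$

Start with $L'=M'=\{0\}$ and put $\delta=\sqrt G$. While $C(L',M')$ is nonempty, perform a round at $z_\delta(C(L',M'))$. By Lemma 3.2, the next set of certificates is at distance at least $\delta$ from that point. By Lemma 2.2, there are at most $1+7(2g+G)\ell/\sqrt G$ rounds. $\square$

We call this procedure a *phase at level $G$*. Chaining phases gives our main result.

**Theorem 3.1** *Let $K$ be any regular cone, $\omega\ge\omega(K)$, $0<\epsilon\le1/2$ and $\Gamma_0=\Gamma(x_0,s_0)$. There is a method that, for every $L$, finds a strictly feasible pair with gap at most $\epsilon\langle s_0,x_0\rangle$. It uses $O(\ln(\Gamma_0/\epsilon))$ factorizations and $O(\sqrt\omega\,\ln(\Gamma_0/\epsilon))$ solves.*

*If $\Gamma_0\le\omega$, then $\ln(\Gamma_0/\epsilon)$ can be replaced by $\ln(1/\epsilon)$. The implied constants are absolute.*

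**Proof:** Call a strictly feasible pair *$G$-good* if its gap is at most $3G$ and $\Lambda\le128\omega/G$. From such a pair, run a phase at level $G$ with a scaling satisfying $\ell_x(H)\ell_s(H)\le2\Lambda(x,s)$. This takes one factorization and $O(\sqrt\omega)$ solves. The output satisfies (3.3), so it is $(G/2)$-good.

It therefore suffices to find a $G$-good pair for $G=\langle s_0,x_0\rangle$, and then to run $O(\ln(1/\epsilon))$ phases, halving the level each time. If $\Gamma_0\le\omega$, the initial pair is already $G$-good.

Otherwise, choose $\hat s\in\operatorname{int}K^*$ with $\langle\hat s,x_0\rangle=G$ and $\Lambda(x_0,\hat s)\le2\omega/G$. Lemma 2.1(b), applied at $(x_0,s_0)$ with $u=\hat s$, gives $\Gamma_0s_0-\hat s\in K^*$.

Let $P_\tau$ be the pair of problems (1.1) with $s_0+\tau\hat s$ in place of $s_0$. All these problems have the same $L$. The pair $(x_0,s_0+\hat s)$ is $G$-good for $P_1$.

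Suppose we have a $G$-good pair for $P_\tau$, where $\tau\le1$. Run a phase at level $G$ and call its output $(x,s)$. By (1.2),

$$\langle s_0,x\rangle+\langle s,x_0\rangle\le\langle s,x\rangle+(1+\tau)G\le7G/2.$$

So $\frac12(x+x_0,s+s_0)$ has gap at most $3G/2$. By Lemma 2.1(a), its value of $\Lambda$ is at most $4\Lambda(x,s)\le128\omega/G$. It is thus $G$-good for $P_{\tau/2}$.

After $O(1+\ln\Gamma_0)$ repetitions we have $\tau\le1/\Gamma_0$. At that point use $\frac12(x+x_0,\ s+s_0-\tau\hat s)$ instead. Since $s_0-\tau\hat s\in K^*$, the same two estimates hold, and this pair is $G$-good for $P_0$. $\square$

Combining the theorem with Proposition 2.1 gives explicit bounds.

**Corollary 3.1** *The gap can be reduced by the factor $\epsilon\le1/2$ with $O(\ln(\Gamma_0/\epsilon))$ factorizations and $O(T\ln(\Gamma_0/\epsilon))$ solves, where*

(a) *$T=\sqrt n\,\ln^{a/2}(n+1)$ for an arbitrary regular cone, with $a$ the absolute constant in (F3);*

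(b) *$T=\sqrt{\theta(d+\ln m)}$ for a product as in Proposition 2.1(a), and in particular $T=\sqrt{n(1+\ln n)}$ for linear programming.*

When $\theta$ is much smaller than $n$, path following may use fewer solves than this. For symmetric cones, the same two lemmas interpolate between few factorizations and few solves.

Realize a symmetric cone as the cone of squares of a Euclidean Jordan algebra of rank $\theta$, and identify $E^*$ with $E$ by the trace inner product [5]. Write $T_y$ for multiplication by $y$. This operator is self-adjoint, and its eigenvalues are averages of pairs of eigenvalues of $y$. The operator $B=\exp T_y$ is an automorphism of $K$ with $(Bx)^{-1}=B^{-1}x^{-1}$. The Nesterov–Todd scaling of $(x,s)$ is the operator $H$ of this form with $Hx=s$.

**Theorem 3.2** *Let $K$ be symmetric of rank $\theta$, let $s_0$ be a positive multiple of $x_0^{-1}$, and let $f\ge1$. The gap can be reduced by the factor $\epsilon\le1/2$ using $O(f\ln(1/\epsilon))$ factorizations, all of Nesterov–Todd scalings, and*

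$$O\big((\theta/f+f\ln(\theta+1))\ln(1/\epsilon)\big)$$

*solves.*

**Proof:** Let $\mathcal N_\mu$ be the set of interior pairs with $s-\mu x^{-1}\in K$. Inversion is convex and decreasing with respect to $K$ [16]. So $\mathcal N_\mu$ is convex and is preserved by adding elements of $K\times K$. It is also invariant under $(x,s)\mapsto(Bx,B^{-1}s)$ for $B=\exp T_y$.

Put $\beta=1/(2f)$. Suppose we have a feasible pair in $\mathcal N_\mu$ with gap at most $4\theta\mu$, as we do initially. It suffices to obtain the same properties for $(1-\beta)\mu$ in $O(\beta^2\theta+\ln(\theta+1))$ rounds with the Nesterov–Todd scaling $H$.

Apply $H^{1/2}$ to the primal space and $H^{-1/2}$ to the dual space, and rescale. We may then assume $H=I$, $\mu=1$ and $x=s$, with all eigenvalues of $x$ at least 1.

Take $\varphi=0$ on $\mathcal N_{1-\beta}$ and $\varphi=-\infty$ elsewhere, and take $c=4\theta(1-\beta)$. For $(v,u)\in C$, write $S=\langle u+v,x\rangle$ and $Z^2=\|u\|^2+\|v\|^2$. By (3.1), $S-h(v,u)\le4\beta\theta$. We bound $h$ using three choices of $(x',s')$.

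First, the pair $\sqrt{1-\beta}\,(x,x)$ gives $h\le\sqrt{1-\beta}\,S$. Hence $Z\le S\le8\theta$.

Second, take $x'=v/2+\tau x$ and $s'=(1-\beta)(x')^{-1}$, and let $\tau\to0$. This gives $h\le\langle u,v\rangle/2+2\theta(1-\beta)$. By (3.2),

$$2\langle s-u,x-v\rangle\ge2\theta+\langle u,v\rangle.\tag{3.4}$$

Third, suppose $R:=\|u\|+\|v\|>0$. Put $p=(v-u)/(2R)$ and $y=T_x^{-1}p$. Then $T_yx=p$ and $\|T_y\|\le\|y\|\le\|p\|\le1/2$. The exponential series gives

$$\|\exp(\pm T_y)x-x\mp p\|\le\|p\|^2.$$

The pair $(\exp(T_y)x,\exp(-T_y)x)$ lies in $\mathcal N_1\subseteq\mathcal N_{1-\beta}$, so

$$h\le S+\langle u-v,p\rangle+R\|p\|^2=S-\|u-v\|^2/(4R).$$

Thus $Z^2-2\langle u,v\rangle=\|u-v\|^2\le16\sqrt2\,\beta\theta Z$, and so

$$Z^2\le512\beta^2\theta^2+4\langle u,v\rangle.\tag{3.5}$$

Now perform each round at the point of least norm in $C(L',M')$, and let $Z_t$ be the successive least norms. The sets are convex and nested, so $Z_{t+1}^2-Z_t^2$ is at least the squared distance between the two points. Lemma 3.2, (3.4) and (3.5) give

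$$Z_{t+1}^2\ge Z_t^2+2\theta+\tfrac14\max\{0,\ Z_{t+1}^2-512\beta^2\theta^2\}.$$

After $O(1+\beta^2\theta)$ rounds, $Z_t^2\ge\max\{2\theta,1024\beta^2\theta^2\}$. From then on, $Z_{t+1}^2\ge\frac87Z_t^2$. Since $Z_t\le8\theta$, the set of certificates is empty after $O(\ln(\theta+1))$ further rounds. Lemma 3.1 then supplies the new pair. $\square$

We turn to the lower bound, which uses a resisting oracle in the sense of Nemirovski and Yudin [14]. The difficulty is that a method may choose its later scalings after seeing earlier answers. The adversary must therefore keep a whole linear family of possibilities open, and the next lemma allows this. It is stated in a Euclidean space and will be applied after identifying $E$ with $E^*$ through the queried scaling.

**Lemma 3.3** *Let $L'$ and $M'$ be orthogonal subspaces, and let $r$ be a vector. Let $X$ and $Y$ be linear maps from Euclidean spaces into $(M')^\perp$ and $(L')^\perp$ respectively, with $\|Y^*X\|\le2$. Let $\xi$ and $\eta$ be orthogonal to each other, to $L'$, $M'$ and $r$, and to the ranges of $X$ and $Y$. Suppose $\|\xi\|\|\eta\|\ge1$.*

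*Then there are a decomposition $r=d_x+d_s$ and vectors $p,q$ of norm at most 2 such that $L'+\mathbb Rd_x$ is orthogonal to $M'+\mathbb Rd_s$, and*

$$d_s\perp X\alpha+\langle p,\alpha\rangle\xi,\qquad d_x\perp Y\beta+\langle q,\beta\rangle\eta\qquad\text{for all }\alpha,\beta.$$

**Proof:** Let a bar denote projection onto $V=(L'+M')^\perp$. Write $r=r_L+r_M+\bar r$ with $r_L\in L'$ and $r_M\in M'$. We have $\bar Y^*\bar X=Y^*X$, so

$$\|\bar X\alpha-\bar Y\beta\|^2\le\|\bar X\alpha+\bar Y\beta\|^2+8\|\alpha\|\|\beta\|\le\big\|(\bar X\alpha+\bar Y\beta,\ 2\|\xi\|\alpha,\ 2\|\eta\|\beta)\big\|^2.$$

On the space of these triples, $\langle\bar r,\bar X\alpha-\bar Y\beta\rangle$ is therefore a linear functional of norm at most $\|\bar r\|$. Represent it by a triple $(y_0,p',q')$ in that space. Then $y_0\in V$ is orthogonal to $\xi$ and $\eta$, and

$$\langle\bar r-y_0,\bar X\alpha\rangle=2\|\xi\|\langle p',\alpha\rangle,\qquad\langle\bar r+y_0,\bar Y\beta\rangle=-2\|\eta\|\langle q',\beta\rangle.\tag{3.6}$$

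Choose $\lambda\ge\|p'\|$ and $\lambda'\ge\|q'\|$ so that

$$y:=y_0+\lambda\xi/\|\xi\|+\lambda'\eta/\|\eta\|$$

has norm $\|\bar r\|$. Set

$$d_x=r_L+\tfrac12(\bar r+y),\quad d_s=r_M+\tfrac12(\bar r-y),\quad p=2p'/\lambda,\quad q=2q'/\lambda',$$

with $0/0=0$. The enlarged subspaces are orthogonal because $y\in V$ and $\|y\|=\|\bar r\|$. The other two relations follow from (3.6). $\square$

Let $K_m$ be the product of $m$ copies of the cone $\{(t;y)\in\mathbb R\times\mathbb R^{6m+1}:t\ge\|y\|\}$, with the standard inner product. We call $y$ the *vector part* of a block. Let $e_i$ be $(1;0)$ in block $i$ and zero elsewhere, and let $e=\sum_ie_i$. Here $\theta=2m$ and $n=m(6m+2)$. The pair $x_0=s_0=e$ is central and has gap $m$.

**Theorem 3.3** *Let $f$ and $k$ be positive integers. Suppose a method for $K_m$, with $x_0=s_0=e$, uses at most $f$ factorizations and $k$ solves, and for every $L$ returns a feasible pair with gap less than $m/2$. Then $fk>m/5000$. The scalings may be arbitrary, chosen adaptively, and reused in any order.*

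**Proof:** Suppose $fk\le m/5000$. We may assume $f\le k$. Put

$$k'=\lceil k/f\rceil\le2k/f,\qquad J=2f,\qquad\delta=m/(4J).$$

Group the solves into *batches* of at most $k'$ solves with a common scaling. A new batch is opened whenever the queried scaling has no unfilled batch. There are at most $f+k/k'\le J$ batches.

When a batch is opened, it is assigned two unused blocks, called its primal and dual blocks. Let $I$ be the set of blocks still unused.

*The invariant.* The answers span orthogonal subspaces $L'$ and $M'$. The adversary maintains vectors $a,a_i\perp M'$ and $b,b_i\perp L'$, for $i\in I$, of the form

$$a=e-\delta\sum_{i\text{ primal}}e_i+\sum_jc_j\xi_j,\qquad a_i=e_i+\sum_jp_{ji}\xi_j,$$

$$b=e-\delta\sum_{i\text{ dual}}e_i+\sum_jc'_j\eta_j,\qquad b_i=e_i+\sum_jq_{ji}\eta_j.$$

Here $j$ runs over past solves. The $\xi_j$ are orthonormal, and $\xi_j$ lies in the vector part of the primal block of the batch containing $j$. The same holds for the $\eta_j$ and the dual blocks. For each $j$, we have $\sum_ip_{ji}^2\le4$ and $\sum_iq_{ji}^2\le4$. Initially all the sums are empty.

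*Opening a batch with scaling $H$.* Let $h_i$ be the median eigenvalue of the compression of $H$ to the vector part of block $i$. The compression of $H^{-1}$ dominates the inverse of the compression of $H$. So this vector part contains two subspaces, each of dimension $3m+1$, on which

$$\|\xi\|_H^2\ge h_i\|\xi\|^2\quad\text{and}\quad(\|\eta\|_H^*)^2\ge\|\eta\|^2/h_i,\tag{3.7}$$

respectively.

Order $I$ by the values $h_i$. Choose the primal block $i$ uniformly at random from the upper half, and the dual block $i'$ uniformly from the lower half. Each half has at least $m/4$ elements, and $h_i\ge h_{i'}$. Replace $a$ by $a-\delta a_i$ and $b$ by $b-\delta b_{i'}$, and remove $i$ and $i'$ from $I$. This preserves the invariant.

*Answering solve $j$.* Let $X$ have columns $a/\sqrt m$ and $a_i$ for $i\in I$. Let $Y$ have columns $b/\sqrt m$ and $b_i$. Primal and dual blocks are distinct, so the $\xi$ and $\eta$ terms contribute nothing to $Y^*X$. Thus

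$$Y^*X=\begin{pmatrix}\rho&\mathbf1^T/\sqrt m\\ \mathbf1/\sqrt m&\mathrm{Id}\end{pmatrix}\quad\text{with }1/2\le\rho\le1,$$

and $\|Y^*X\|\le2$.

Choose unit vectors $\xi_j$ and $\eta_j$ in the subspaces (3.7) of the batch's primal and dual blocks. We require the orthogonality hypotheses of Lemma 3.3 in the geometry of $H$, and standard orthogonality to the earlier $\xi$'s and $\eta$'s respectively. The condition $\langle\eta_j,\xi_j\rangle=0$ is automatic. The rest impose at most $3k+2m\le3m$ linear conditions on each vector, so the choice is possible.

By (3.7), $\|\xi_j\|_H\|\eta_j\|_H^*\ge1$. Answer with the decomposition from Lemma 3.3, and add to the columns of $X$ and $Y$ the multiples of $\xi_j$ and $\eta_j$ that it prescribes. This preserves the invariant. At this moment $|c_j|\le2\sqrt m$ and $|c'_j|\le2\sqrt m$.

*Staying in the cone.* We claim that, with positive probability, the final vectors satisfy $e-a\in K_m$ and $e-b\in K_m$. The first inclusion holds if $\|(c_j)_{j\in B}\|\le\delta$ for every batch $B$.

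Suppose the $l$th opening selects the primal block $i$. Let $R_{B,l}$ be the norm of the vector $(p_{ji})$, where $j$ runs over the solves of $B$ made before that opening. Put $R_{B,l}=0$ if there is no such opening. At the end,

$$\|(c_j)_{j\in B}\|\le2\sqrt{mk'}+\delta\sum_{l\le J}R_{B,l}.$$

Given the past, $R_{B,l}$ has second moment at most $\sigma^2:=4k'/(m/4)=16k'/m$. So the sum is at most $J\sigma$ plus a martingale of variance at most $J\sigma^2$. By Chebyshev's inequality, it exceeds $3J\sigma$ with probability at most $1/(4J)$.

A union bound over the at most $J$ batches and the two sides shows that, with probability at least $1/2$, none of these sums exceeds $3J\sigma$. Fix such an outcome. Since $f\sqrt{k'/m}\le\sqrt{2fk/m}\le1/50$, we have

$$\|(c_j)_{j\in B}\|\le\delta\,(16+24)f\sqrt{k'/m}<\delta.$$

The same holds for the $c'_j$, which proves the claim.

*Conclusion.* The subspaces $L_1=L'+\mathbb Ra$ and $L_2=(M'+\mathbb Rb)^\perp$ both lie between $L'$ and $(M')^\perp$. Both are therefore consistent with every answer, and the method returns the same pair $(x',s')$ for both.

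For $L_1$, the point $e-a$ is primal feasible, with objective value at most $J\delta=m/4$. By (1.2) and nonnegativity of the gap, $\langle s',e\rangle\ge3m/4$. For $L_2$, the dual feasible point $e-b$ gives $\langle e,x'\rangle\ge3m/4$ in the same way. Then (1.2) yields $\langle s',x'\rangle\ge m/2$, a contradiction. $\square$

Theorems 3.2 and 3.3 determine the trade-off on $K_m$. For $1\le f\le\sqrt{\theta/\ln\theta}$, with on the order of $f$ factorizations, $\Theta(\theta/f)$ solves are necessary and sufficient to get below half the initial gap. In particular, a method that uses only $O(\sqrt\theta)$ solves on these cones must use $\Omega(\sqrt\theta)$ factorizations, as path following does.

## 4 Discussion

Todd's criterion measures how far one can safely move in every direction. Proposition 3.1 shows that its Gaussian average controls the total work done with one scaling, for any scaling and any regular cone. The reason is that each round excludes a ball of certificates permanently, so the number of rounds is governed by the Gaussian width of the set of certificates.

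For linear programming, the usual diagonal scalings suffice. The scaling $H=\operatorname{Diag}(s_j/x_j)$ satisfies

$$\ell_x(H)\ell_s(H)\le\frac{4(1+\ln n)}{\min_jx_js_j}.$$

The right side has every property in Lemma 2.1. It can therefore replace $\Lambda$ in Proposition 3.1 and Theorem 3.1, with $\omega=4n(1+\ln n)$. Its denominator is Todd's optimal product for the orthant. So the scaling that he showed to be best for one step also supports a complete halving in $O(\sqrt{n\ln n})$ solves.

These results are not running-time bounds. For a general cone, the method of Theorem 3.1 has to optimize over scalings, solve convex problems defined by $\Lambda$ and the returned vectors, and find centroids of log-concave densities. We have not analyzed the cost of these steps or the effect of inexact solves. Since $n$ solves reveal $L$, the upper bounds are informative only when they are smaller than $n$. The lower bound applies to deterministic methods that obtain nothing from a factorization except solves.

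Three questions remain open here. Can the centroid be replaced, for linear programming, by a rule cheap enough to be practical? Does the lower bound of Theorem 3.3 hold for the semidefinite cone, where $\theta$ is again of order $\sqrt n$? Can the logarithmic factors in Corollary 3.1 be removed?
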